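\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}

\begin{document}
\title{Identifying Two Infection Sources in Geometric Trees:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The origins of an epidemic, a computer virus or a rumor must often be inferred from one snapshot of the infected nodes. Luo, Tay and Leng proposed an estimator for two sources in a geometric tree, and their main theorem asserts that it is asymptotically correct. We give a short, self-contained proof based on one observation: every wrong candidate path can be improved by removing or adding a single node. The same argument yields their single source theorem. The original proof uses a bound on the number of infected nodes that does not follow from its hypotheses, and we show by example that the theorem as printed is false for distant sources. Our result holds at every source distance with a corrected range for the tuning parameter. This range contains the entire printed range whenever the bound used in the original proof is valid.
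\end{abstract}

\section{Introduction}

A disease may enter a population through several travelers, and a rumor may be planted by several people acting together. By the time anyone investigates, the order of the infections has usually been lost. What remains is the set of infected nodes and the links between them. We ask when this information determines the sources, in the setting where the network is a tree of polynomial growth and there are at most two sources.

\subsection{Related Works}

Shah and Zaman \cite{SZ11} introduced rumor centrality for a single source, and proved that it is asymptotically correct on geometric trees. They later allowed general spreading times \cite{SZ16}. Other estimators for multiple sources, such as Jordan centers, are analyzed in \cite{Jordan}, and the area is surveyed in \cite{TY}.

The closest work to ours is that of Luo, Tay and Leng \cite{LTL}, who assign a score to the path joining each pair of candidate sources. Their Theorem~2 states that the true pair asymptotically has the highest score, and their Theorem~3 treats the case where there is really only one source. The proofs compare the truth directly with an arbitrary competitor. This takes four estimates of long products, organized by three tree configurations with up to five length parameters, together with a growth estimate imported from \cite{SZ11}. We know of no other proof, and of no earlier correction.

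We borrow several ideas. The comparison of sorted partial sums for nested paths, and the plan of first shrinking and then extending a competitor, appear in the first case of \cite[Appendix~D]{LTL}. Comparing the scores of neighboring candidates goes back to \cite{SZ11}. So does the use of a Chernoff bound and a union bound to locate the infected set, which we reprove here. Our simplification is to change a path by one node at a time, and to let it pass through one-node paths. The relative position of the competitor and the true path then never has to be parametrized.

\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item We derive both detection theorems from one elementary inequality (Lemma~\ref{lem:step}). The complete proof is in Appendices~\ref{app:step}--\ref{app:main}, and uses no result of \cite{LTL} or \cite{SZ11}.
\item We show that Theorem~2 of \cite{LTL} cannot be proved exactly as printed, because it has counterexamples (Theorem~\ref{thm:counter}). Its proof tacitly assumes that a volume ratio $\mu$, defined in \eqref{eq:mu}, is at most one. Theorem~\ref{thm:two} gives the full printed conclusion when $\mu\le1$, and a corrected one otherwise.
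\item As a supplement, we reduce the correction factor from $\mu$ to $\mu^{1-b/c}$, where $b$ and $c$ are the growth constants of the tree (Theorem~\ref{thm:far}). In our counterexamples this is optimal up to a constant factor.
\end{enumerate}

Section~\ref{sec:model} sets up the model and the estimator. Section~\ref{sec:results} contains the results, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the appendices.

\section{Problem Formulation}\label{sec:model}

Let $G$ be an infinite tree with finite degrees. Let $S^*=\{s_1,s_2\}$ be the \textbf{infection sources}, $P$ the path joining them, and $D$ its number of edges. A single source corresponds to $s_1=s_2$. The edges carry independent exponential delays with rate $1$, and a node is infected at time $t$ if its path from some source has total delay at most $t$. The $n$ nodes infected at time $t$ form the \textbf{infection graph} $G_n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $t\to\infty$. In particular, $G_n$ is w.h.p.\ connected, and we need the estimator only in that case.

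Let $R$ be a path in $G_n$ with $p\ge1$ nodes. For $u\in G_n$, let $T_u(R)$ be the set of nodes of $G_n$ whose shortest path to $R$ contains $u$. We call the sets $T_u(R)$ with $u\in R$ the \textbf{pieces} of $R$. They are the components left when the edges of $R$ are deleted from $G_n$. Let $I_i(R)$ be the total size of the $i$ largest pieces, so that $I_p(R)=n$. Given $\delta>0$, put $\lambda=2(1+\delta)$ and
\begin{align}\label{eq:F}
F(R)=\lambda^{p-1}\prod_{i=1}^{p}I_i(R)^{-1}\prod_{u\in G_n\setminus R}|T_u(R)|^{-1}.
\end{align}
Up to the constant factor $n!$, this is the score $\tilde C$ of \cite{LTL}. The estimator $\tilde S$ is the pair of ends of a path that maximizes $F$ among paths with at least two nodes. Ties may be broken arbitrarily.

Let $B(r)$ be the set of nodes of $G$ within distance $r$ of $P$. Let $n(u,r)$ count the nodes of $G$ at distance $r$ from $u$ whose shortest path to $P$ contains $u$. The following assumptions are in force throughout.

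\begin{assumption}\label{as:geo}
The tree $G$ is geometric: there are constants $\alpha>0$ and $0<b\le c$ such that, for every $u\in B(1)\setminus S^*$,
\begin{align}\label{eq:geo}
(b-o(1))r^\alpha\le n(u,r)\le(c+o(1))r^\alpha\qquad\text{as }r\to\infty.
\end{align}
\end{assumption}

\begin{assumption}\label{as:deg}
Each source has degree in $[\dmin,\dmax]$, where $\dmin>2$.
\end{assumption}

Assumption~\ref{as:geo} is weaker than the condition in \cite{LTL}, which has no $o(1)$ terms.\footnote{As in \cite[Lemma~3]{LTL}, the growth condition is not applied to the sources themselves. Applying it to them would force $c\ge(\dmin-1)b$, which contradicts \eqref{eq:dmin} and would make the theorem vacuous.} Put $N(r)=r^{\alpha+1}/(\alpha+1)$, and define
\begin{align}\label{eq:mu}
\kappa_1=\frac{c\,\dmax}{b(\dmin-1)},\qquad
\kappa_2=\frac{b(\dmin-2)}{2c},\qquad
\mu=\limsup_{r\to\infty}\frac{|B(r)|}{2c\,\dmax N(r)}.
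\end{align}
We sum \eqref{eq:geo} over $r$, and over the interior nodes of $P$ and the neighbors of the sources outside $P$. For two sources there are at most $(D-1)+2(\dmax-1)$ such nodes, and for one source at most $\dmax$. Hence
\begin{align}\label{eq:mubound}
0<\mu\le1+\frac{D-3}{2\dmax}\quad\text{for two sources},\qquad
0<\mu\le\frac12\quad\text{for one source}.
\end{align}

\section{Identifying Infection Sources for Geometric Trees}\label{sec:results}

We begin with two deterministic facts about the score. We then apply them to two sources and to one source, and finally examine sources that are far apart.

\subsection{Changing a Path by One Node}

Our first lemma, proved in Appendix~\ref{app:step}, measures the effect of a single node on the score.

\begin{lemma}\label{lem:step}
Suppose that $R$ is a path with $p\ge2$ nodes, $x$ is one of its ends, and $a=|T_x(R)|$. Then
\begin{align*}
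\frac{\lambda a}{n}\le\frac{F(R)}{F(R-x)}\le\frac{\lambda a}{I_1(R)}.
\end{align*}
\end{lemma}

Thus an end with a small piece should be removed, and an end with a large piece should be added. Pieces pointing away from $P$ are small, while pieces containing a source are large. This gives the two moves below, which are verified in Appendix~\ref{app:moves}.

\begin{lemma}\label{lem:moves}
Suppose that $G_n$ is a finite tree containing $B(1)$, and that every component of $G_n-P$ has between $L$ and $U$ nodes. Let $R$ be a path in $G_n$.
\begin{enumerate}[(a)]
\item If $\lambda U<(\dmin-2)L$, and $R\not\subseteq P$ has at least two nodes, then removing a suitable end of $R$ strictly increases $F$.
\item If $n<\lambda(\dmin-1)L$, and $R\ne P$ is a single node or a subpath of $P$, then extending $R$ by a suitable node strictly increases $F$.
\end{enumerate}
\end{lemma}

\subsection{Two Infection Sources}

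Randomness enters only through the next lemma, whose proof is in Appendix~\ref{app:size}.

\begin{lemma}\label{lem:size}
Fix $0<b'<b$ and $c'>c$, and let $L=b'N(t)$ and $U=c'N(t)$. Then w.h.p.
\begin{align}\label{eq:ball}
B(t-2t^{2/3})\subseteq G_n\subseteq B(t+t^{2/3}),
\end{align}
and
\begin{align}\label{eq:sizes}
n\le2\mu\dmax U,\qquad L\le|T_u(P)|\le U\quad\text{for all }u\in B(1)\setminus S^*.
\end{align}
\end{lemma}

Every path other than $P$ is of one of the two kinds in Lemma~\ref{lem:moves}. The main theorem follows at once (see Appendix~\ref{app:main}).

\begin{theorem}\label{thm:two}
Suppose that there are two sources, at any distance. For every $\delta>0$ with
\begin{align}\label{eq:range}
\mu\kappa_1<1+\delta<\kappa_2,
\end{align}
we have $\lim_{t\to\infty}\P(\tilde S=S^*)=1$.
\end{theorem}

Theorem~2 of \cite{LTL} asserts the same limit for
\begin{align}\label{eq:printed}
\kappa_1<1+\delta<\kappa_2,
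\end{align}
under the degree condition\footnote{We do not need \eqref{eq:dmin}. Its role in \cite{LTL} is to make the range \eqref{eq:printed} non-empty. The exact condition for that is $b^2(\dmin-1)(\dmin-2)>2c^2\dmax$, which is slightly stronger, as $\dmin=\dmax=5$ and $c/b=1.1$ show.}
\begin{align}\label{eq:dmin}
\dmin\ge\frac32+\frac cb\sqrt{2\dmax}.
\end{align}
The proof there uses the bound $I_i(P)\le(2c\,\dmax+o(1))N(t)$ for all $i\le D+1$; see item~(ii) in \cite[Appendix~D]{LTL}. Since $I_{D+1}(P)=n$, this bound and \eqref{eq:ball} force $\mu\le1$. When $\mu\le1$, the range \eqref{eq:range} contains \eqref{eq:printed}, so Theorem~\ref{thm:two} covers every case to which the original argument applies. By \eqref{eq:mubound}, this includes all trees with $D\le3$. Section~\ref{sec:far} shows that a correction is unavoidable in general.

\subsection{One Infection Source}

The same two moves give Theorem~3 of \cite{LTL}, whose conclusion needs no correction. The proof is also in Appendix~\ref{app:main}.

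\begin{theorem}\label{thm:one}
Suppose that there is one source $s$, and that $\delta>0$ satisfies \eqref{eq:printed}, or more generally \eqref{eq:range}. Then w.h.p.\ $\tilde S$ consists of $s$ and a neighbor of $s$.
\end{theorem}

\subsection{Distant Infection Sources}\label{sec:far}

Theorems~\ref{thm:two} and~\ref{thm:one} do not depend on this subsection, which concerns the size of the correction when $\mu>1$. In Appendix~\ref{app:far} we sharpen the lower bound of Lemma~\ref{lem:step} to obtain the following.

\begin{theorem}\label{thm:far}
Theorem~\ref{thm:two} remains true if \eqref{eq:range} is replaced by $\mu^{1-b/c}\kappa_1<1+\delta<\kappa_2$. In particular, if $b=c$, the range \eqref{eq:printed} is valid at every source distance.
\end{theorem}

In general the dependence on $\mu$ cannot be removed, as the construction in Appendix~\ref{app:counter} shows.

\begin{theorem}\label{thm:counter}
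Let $k\ge4$ and $D\ge2$ be integers. There is a tree of maximum degree $k$, with two sources of degree $k=\dmin=\dmax$ at distance $D$, such that:
\begin{enumerate}[(i)]
\item $r\le n(u,r)\le2r$ for all $u\in B(1)\setminus S^*$ and $r\ge1$, so that we may take $\alpha=b=1$ and $c=2$;
\item $\mu=(2k+2D-5)/(4k)$;
\item $\lim_{t\to\infty}\P(\tilde S=S^*)=0$ whenever $1+\delta\le\sqrt\mu$.
\end{enumerate}
\end{theorem}

For example, take $k=11$ and $D=103$. Condition \eqref{eq:dmin} holds because $3/2+2\sqrt{22}<11$, and \eqref{eq:printed} reads $11/5<1+\delta<9/4$. However, $\mu=223/44>(9/4)^2$. The estimator therefore fails w.h.p.\ for \emph{every} $\delta$ in the printed range.

For these trees the lower threshold in Theorem~\ref{thm:far} is $\frac{2k}{k-1}\sqrt\mu$. By (iii), it cannot be reduced by more than the factor $2k/(k-1)$.

\section{Conclusion}\label{sec:conclusion}

The estimator of Luo, Tay and Leng succeeds because the path between the sources is the only path that cannot be improved by changing one node. This gives a short common proof of the one source and two source theorems. It also shows where the nodes between the sources matter: they add to the total size $n$, against which each extension is weighed. For distant sources the parameter $\delta$ may have to grow with this volume. It would be useful to have a rule that selects $\delta$ from the infection graph alone.

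\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We have $T_u(R-x)=T_u(R)$ for $u=x$ and for all $u\notin R$. Hence \eqref{eq:F} gives
\begin{align}\label{eq:ratio}
\frac{F(R)}{F(R-x)}=\lambda a\,\frac{\prod_{i=1}^{p-1}I_i(R-x)}{\prod_{i=1}^{p}I_i(R)}.
\end{align}
Removing $x$ merges its piece with that of its neighbor on $R$, and changes no other piece. Any $i$ pieces of $R$ therefore lie in at most $i$ pieces of $R-x$, and any $i$ pieces of $R-x$ consist of at most $i+1$ pieces of $R$. Thus
\begin{align*}
I_i(R)\le I_i(R-x)\le I_{i+1}(R),\qquad 1\le i\le p-1.
\end{align*}
Substituting these bounds into \eqref{eq:ratio}, and using $I_p(R)=n$, proves the lemma.

\section{Proof of Lemma~\ref{lem:moves}}\label{app:moves}

Call the components of $G_n-s$ the \emph{branches} at a source $s$. There are at least $\dmin$ of them. Each has at least $L$ nodes, because it is a component of $G_n-P$ or contains one attached to the other source. For any path, the piece containing $s$ includes every branch at $s$ that the path does not meet.

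(a) Let $x$ be a node of $R$ farthest from $P$. Then $x\notin P$, and the only neighbor of $x$ on $R$ is the one closer to $P$. So $x$ is an end of $R$, its piece lies in one component of $G_n-P$, and $|T_x(R)|\le U$. Since $R$ meets at most two branches at $s_1$, we have $I_1(R)\ge(\dmin-2)L>\lambda U$. Lemma~\ref{lem:step} gives $F(R)<F(R-x)$.

(b) Some source $s$ is not on $R$. Extend $R$ by the next node $x$ in the direction of $s$. The path $R+x$ meets only one branch at $s$, and the piece of $x$ contains $s$. Hence $|T_x(R+x)|\ge(\dmin-1)L>n/\lambda$, and Lemma~\ref{lem:step} gives $F(R+x)>F(R)$.

\section{Proof of Lemma~\ref{lem:size}}\label{app:size}

Let $t$ be large, and let $X$ be the total delay of a path with $\ell\le2t$ edges. For $|h|\le1/2$ we have $\E e^{h(X-\ell)}=(e^{-h}/(1-h))^\ell\le e^{\ell h^2}$. Markov's inequality with $h=\pm t^{-1/2}$ yields
\begin{align*}
\P\big(|X-\ell|>t^{2/3}\big)\le2\exp\big(2-t^{1/6}\big).
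\end{align*}
At most $2|B(2t)|=O(t^{\alpha+1})$ such paths start at a source, so w.h.p.\ all of them satisfy $|X-\ell|\le t^{2/3}$.

On this event every node of $B(t-2t^{2/3})$ is infected, since it is within distance $t-2t^{2/3}+D\le t-t^{2/3}$ of $s_1$. No node outside $B(t+t^{2/3})$ is infected, since the first $\lfloor t+t^{2/3}\rfloor+1$ edges of its path from either source already have delay greater than $t$. This proves \eqref{eq:ball}. Both radii in \eqref{eq:ball} are $t+o(t)$, so \eqref{eq:sizes} follows from the definition of $\mu$ and from summing \eqref{eq:geo} over $r$.

\section{Proofs of Theorems~\ref{thm:two} and~\ref{thm:one}}\label{app:main}

For one source, \eqref{eq:printed} implies \eqref{eq:range} by \eqref{eq:mubound}. So we may assume \eqref{eq:range} in both theorems. As its inequalities are strict, we can choose $b'$ and $c'$ in Lemma~\ref{lem:size} so close to $b$ and $c$ that
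\begin{align*}
2\mu\dmax U<\lambda(\dmin-1)L\qquad\text{and}\qquad\lambda U<(\dmin-2)L.
\end{align*}
By Lemma~\ref{lem:size}, w.h.p.\ both parts of Lemma~\ref{lem:moves} apply.

Suppose that there are two sources. Every path $R\ne P$ is beaten by another path, by part (a) or part (b). There are finitely many paths, so $P$ is the unique maximizer of $F$. This proves Theorem~\ref{thm:two}.

Suppose that there is one source $s$, and let $R$ maximize $F$ among paths with at least two nodes. By part (a), $F(R-x)>F(R)$ for some end $x$, so $R-x$ must be a single node $y$. If $y\ne s$, part (b) gives a two-node path with a still higher score, a contradiction. Hence $R$ consists of $s$ and its neighbor $x$. This proves Theorem~\ref{thm:one}.

\section{Proof of Theorem~\ref{thm:far}}\label{app:far}

Put $\theta=L/U$ and $K=\dmax U/((\dmin-1)L)>1$. Choose $b'$ and $c'$ so that $\lambda>2K\mu^{1-\theta}$ and $\lambda U<(\dmin-2)L$, and work on the event of Lemma~\ref{lem:size}. Lemma~\ref{lem:moves}(a) still applies. It remains to improve a path $R\ne P$ that is a single node or a subpath of $P$.

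Among the extensions of $R$ by one node toward a source not on $R$, choose $R'=R+x$ with $a=|T_x(R)|=|T_x(R')|$ largest. As in Appendix~\ref{app:moves}, $a\ge(\dmin-1)L$. Consequently
\begin{align*}
\dmax U\le Ka,\qquad a+U\le Ka,\qquad n\le2K\mu a.
\end{align*}
Let $z$ be the other end of $R'$, and $a'=|T_z(R')|$. If $z$ is a source or $z\notin P$, then $a'\le\dmax U$. If $z$ is interior to $P$, the next node $x'$ of $P$ beyond $z$ was also a possible extension, so $a'=|T_z(P)|+|T_{x'}(R)|\le U+a$. In either case $a+a'\le2Ka$.

Let $R'$ have $p$ nodes, and write $I_i=I_i(R')$. If $p\ge3$, then $R'\subseteq P$. Its interior pieces then have sizes in $[L,U]$, and its end pieces have at least $(\dmin-1)L>U$ nodes each. So for every $p\ge2$ the end pieces are the two largest, and $I_2=a+a'\le2Ka$.

For $2\le i\le p-1$, take the $i$ largest pieces of $R'$, which include that of $x$. Add one more piece, choosing that of the neighbor of $x$ on $R'$ if it is not yet present. The union consists of $i$ pieces of $R$. Since $I_{i+1}-I_i\le U$, the weighted arithmetic--geometric mean inequality gives
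\begin{align*}
I_i(R)\ge I_i+L\ge(1-\theta)I_i+\theta I_{i+1}\ge I_i^{1-\theta}I_{i+1}^{\theta}.
\end{align*}
We substitute this and $I_1(R)\ge I_1$ into \eqref{eq:ratio}, applied to $R'$. The product telescopes:
\begin{align*}
\frac{F(R')}{F(R)}\ge\frac{\lambda a}{n}\prod_{i=2}^{p-1}\Big(\frac{I_{i+1}}{I_i}\Big)^{\theta}
=\frac{\lambda a}{n^{1-\theta}I_2^{\theta}}\ge\frac{\lambda}{2K\mu^{1-\theta}}>1.
\end{align*}
Hence $P$ is again the unique maximizer of $F$.

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

A \emph{comb} has nodes $(i,j)$ for integers $i,j\ge0$, root $(0,0)$, and edges joining $(i,0)$ to $(i+1,0)$ and $(i,j)$ to $(i,j+1)$. It has $r+1$ nodes at depth $r$. Start with the path $P=(s_1,u_1,\ldots,u_{D-1},s_2)$. Attach $k-1$ combs to each source, one comb to $u_1$, and two combs to every other $u_i$, each by an edge to its root.

For $u\in B(1)\setminus S^*$ and $r\ge1$, the count $n(u,r)$ is $r+1$, $r$ or $2r$, which gives (i). There are $m=2k+2D-5$ combs, and $N(r)=r^2/2$. Hence $\mu=m/(4k)$, which is (ii).

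By \eqref{eq:ball}, w.h.p.\ every comb contains $(1+o(1))N(t)$ infected nodes. In units of $N(t)$, the partial sums $I_i$ therefore converge in probability to
\begin{align*}
&k-1;\quad 2k-2,\ 2k,\ \ldots,\ m-1;\quad m &&\text{for }P,\\
&k;\quad 2k-1,\ 2k+1,\ \ldots,\ m &&\text{for }P-s_1,
\end{align*}
and $|T_{s_1}(P)|$ converges to $k-1$. By \eqref{eq:ratio}, the ratio $F(P)/F(P-s_1)$ converges in probability to
\begin{align*}
(1+\delta)\frac{k}{k-1}\prod_{j=k}^{k+D-3}\frac{2j-1}{2j}
\le(1+\delta)\frac{k}{k-1}\sqrt{\frac{2k-1}{m}}
<\frac{1+\delta}{\sqrt\mu}.
\end{align*}
The first inequality uses the familiar bound $\big(\frac{2j-1}{2j}\big)^2\le\frac{2j-1}{2j+1}$. The second uses $(2k-1)/m<1/(2\mu)$ and $k/(k-1)<\sqrt2$. If $1+\delta\le\sqrt\mu$, then w.h.p.\ $F(P)<F(P-s_1)$. The path $P-s_1$ has $D\ge2$ nodes and is an admissible candidate, so (iii) follows.

\end{document}
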